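# The Least Attainable Bias in Instrumental Variables Estimation with Known First-Stage Sign and Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews and Armstrong (2017) use a first-stage sign restriction to obtain an unbiased instrumental variables estimator when the errors are normal with known variance. We determine what the restriction delivers without these assumptions. Exact unbiasedness becomes impossible. There is, however, an explicit estimator whose finite-sample bias is exactly $-\beta(1-\lambda\pi)^n$ for every error distribution, where $\pi$ is the first-stage moment and $\lambda$ is a tuning constant. It allows controls, heteroskedasticity and clustering. It is asymptotically equivalent to the Andrews–Armstrong estimator under weak instruments and to 2SLS under strong instruments. We prove matching lower bounds for all estimators with polynomially bounded absolute error risk. With $q>2$ moments, the bias can be made smaller than every power of $n$ if and only if $\pi\gg(\log n/n)^{1-1/q}$. Without the sign restriction this requires $|\pi|\gg(\log n/n)^{1/2}$. For bounded data, and for normal errors with unknown variance, the least bias under weak instruments is exponentially small in $\sqrt n$, and we find the sharp constant in the exponent.

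## 1 Introduction

Andrews and Armstrong (2017, henceforth AA) showed that weak-instrument bias can be eliminated if the researcher knows the direction in which the instrument moves the endogenous regressor. Their result is exact when the reduced-form errors are normal with known variance. In applications one has neither property, and uses their formula with an estimated variance. AA prove that this plug-in estimator converges in distribution to a variable with the correct mean. They leave open whether a feasible estimator can have vanishing bias.

The distinction matters. Their estimator grows like $\exp(t^2/2)$ as the first-stage t-statistic $t$ tends to $-\infty$, so its mean is sensitive to events about which the central limit theorem says nothing. With exactly normal errors and an estimated variance, it has no mean at any sample size.

This paper finds how small the bias of a feasible estimator can be. In the simplest case, with instrument $Z_t$, regressor $X_t$ and outcome $Y_t$, our estimator is

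$$
\hat\beta_\lambda=\sum_{t=1}^n Z_tY_t\int_0^\lambda\prod_{s\ne t}(1-uZ_sX_s)\,du .
$$

For iid data with $\pi=E[Z_tX_t]$, its bias is exactly $-\beta(1-\lambda\pi)^n$. If $\pi>0$ and $\lambda$ is fixed, the bias is therefore governed by $n\pi$, whereas conventional weak-instrument bias is governed by $n\pi^2$. Along the sequences of Staiger and Stock (1997), the first quantity diverges while the second stays bounded. There is no first-order cost: the estimator has the same limiting distribution and mean absolute deviation as the infeasible AA estimator.

Our main results show that this performance cannot be improved. The table gives the least relative bias among estimators whose risk is at most polynomial in $n$. Section 4 states the precise sense of each entry.

| Model | Least relative bias |
|---|---|
| Known sign, normal, known variance (AA) | $0$ |
| Known sign, normal, unknown variance $\sigma^2$ | $\exp\{-(1+o(1))\,n\pi/\sigma\}$ |
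| Known sign, $Z_tX_t$ bounded by $b$ | $\exp\{-(1+o(1))\,n\pi/b\}$ |
| Known sign, $q>2$ moments | $\exp\{-\Theta(\pi n^{1-1/q}(\log n)^{1/q})\}$ |
| Unknown sign, bounded data | $\exp\{-\Theta(n\pi^2)\}$, up to powers of $n$ |

For bounded data, a known sign thus moves the point at which bias becomes unavoidable from a first stage of order $n^{-1/2}$ to one of order $n^{-1}$, up to logarithms.

The remainder of this section gives intuition, sets up the model and reviews earlier work. Section 2 develops the distribution-free estimator. Section 3 treats normal errors with unknown variance. Section 4 gives the lower bounds. All proofs are in the appendix.

### 1.1 Knowledge of the Error Distribution

Suppose the law of one observation can be written as $(1-\epsilon)Q+\epsilon H$, where $Q$ is an otherwise admissible law with zero first stage. With probability $(1-\epsilon)^n$ the entire sample is drawn from $Q$, under which $\beta$ is not identified. This suggests $(1-\epsilon)^n$ as a floor on the bias.

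The law $N(\pi,\sigma^2)$ has no mixture component equal to $N(0,\sigma^2)$, so there is no floor when the variance is known. It does have a mean-zero normal component with slightly smaller variance, with $\epsilon\approx\pi/\sigma$. For a variable with values $\pm1$ and mean $\pi$, one can take $\epsilon=\pi$. These calculations predict the second and third rows of the table. They do not prove them, since an estimator can offset errors on one event by errors on another. Section 4 shows that such cancellation cannot improve the exponent uniformly.

### 1.2 Setting

Until Section 2.3 there is one instrument and there are no controls. We observe $(Y_t,X_t,Z_t)$ for $t=1,\dots,n$, with $E[Z_t(Y_t-X_t\beta)]=0$. Write

$$
N_t=Z_tY_t,\qquad D_t=Z_tX_t,\qquad e_t=N_t-\beta D_t .
$$

Observations are iid unless stated otherwise. Then $\pi=E[D_t]$ is a positive multiple of the first-stage coefficient, and $\beta=E[N_t]/\pi$.

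For $q\in(2,\infty]$, let

$$
\mathcal P_q=\{\text{laws of }(N,D):\ \|N\|_q\le1,\ \|D\|_q\le 1,\ \pi>0\},
$$

where $\|\cdot\|_q$ is the $L^q$ norm. Any other known bound can be reduced to one by rescaling $Z_t$. Every law in $\mathcal P_q$ arises from an IV model: take $Z$ to be an independent random sign, $X=ZD$ and $Y=ZN$. We write $\ell_n=(\log n)/n$ and read $1/\infty$ as zero.

Let $\xi=(\xi_1,\xi_2)'$ be the least squares reduced-form and first-stage coefficients. Let $\Sigma$ be their variance matrix, with entries $\sigma_1^2,\sigma_{12},\sigma_2^2$. The integral formula for the Mills ratio lets us write the AA estimator as

$$
\hat\beta_U(\xi,\Sigma)=\int_0^\infty(\xi_1+u\sigma_{12})\exp\left(-u\xi_2-u^2\sigma_2^2/2\right)du. \tag{1}
$$

### 1.3 Related Literature

The closest work is AA, who build on the estimator of an inverse normal mean in Voinov and Nikulin (1993). Angrist and Kolesár (2024) show that its unbiasedness is lost if one screens on the estimated first-stage sign. Our results are likewise unconditional. Müller and Wang (2019) compute nearly unbiased estimators in parametric problems. Kaji (2021) studies Rao–Blackwellization under weak identification, and Andrews and Mikusheva (2026) show that 2SLS is inadmissible. Both of these papers work with limit experiments. The bias corrections of Nagar (1959), Fuller (1977) and Hahn, Hausman and Kuersteiner (2004) remove terms of an expansion and need strong instruments to make the bias small.

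Hirano and Porter (2015) rule out unbiased estimation when an unidentified law is dominated by laws in the model. Our lower bounds quantify that obstruction. Doss and Sethuraman (1989) and Liu and Brown (1993) give qualitative results on the cost of reducing bias when it cannot be removed. Complex analysis has been used for bias-risk tradeoffs in other problems, for example by Polyanskiy, Suresh and Wu (2017).

Our construction has several known ingredients. Geometric series are used to estimate reciprocals in simulation (Booth 2007; Moka, Kroese and Juneja 2019). The product $\prod_t(1-uD_t)$ is the betting process of Waudby-Smith and Ramdas (2024). Stochastic approximation (Robbins and Monro 1951) has been applied to IV by Chen et al. (2023). Inverse powers of a normal mean with unknown variance are studied by Voinov (1985) and Withers and Nadarajah (2013). We know of no earlier determination of the least attainable bias under weak instruments with an unknown error distribution.

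## 2 Estimation with an Unknown Error Distribution

### 2.1 The Estimator and Its Bias

In the normal model, the exponential in (1) has mean $e^{-u\pi}$, and integrating over $u$ gives $1/\pi$. The variance correction in that exponential is exact only under normality. We replace the exponential by

$$
R(u)=\prod_{t=1}^n(1-uD_t),
$$

which has mean $(1-u\pi)^n$ under every distribution. For $\lambda>0$, define

$$
\hat\beta_\lambda=\sum_{t=1}^n N_t\int_0^\lambda\prod_{s\ne t}(1-uD_s)\,du. \tag{2}
$$

Equivalently, run the recursion $b_t=b_{t-1}+\lambda(N_t-D_tb_{t-1})$ from $b_0=0$ and average $b_n$ over all orderings of the data.

**Theorem 2.1.** *Let $(N_t,D_t)$ be independent and integrable, with $E[N_t]=\beta E[D_t]$ for each $t$. Then*

$$
E[\hat\beta_\lambda]-\beta=-\beta\prod_{t=1}^n(1-\lambda E[D_t]).
$$

*For iid data the bias is $-\beta(1-\lambda\pi)^n$.*

The theorem covers fixed instruments and arbitrary heteroskedasticity. It covers clustering if $N_t$ and $D_t$ are cluster sums. The bias is toward zero, and can be directed toward any other value $\beta_0$ by applying (2) to $Y_t-\beta_0X_t$ and adding $\beta_0$.

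For an example, let treatment be binary and let a binary instrument be assigned with known probability $p$. Replace the pairs above by

$$
N_t=\frac{(Z_t-p)Y_t}{p(1-p)},\qquad D_t=1-\frac{X_t(1-Z_t)}{1-p}-\frac{(1-X_t)Z_t}{p},
$$

where $D_t$ is the weight of Abadie (2003). Under the usual assumptions, $\beta$ is the local average treatment effect and $\pi$ is the share of compliers. Since $D_t\le1$, all weights in (2) are nonnegative at $\lambda=1$. With $p=1/2$, $n=10{,}000$ and $\pi=0.01$, the concentration parameter $n\pi^2/\operatorname{Var}(D_t)$ is about one. The bias is below $10^{-43}|\beta|$.

### 2.2 Risk

A larger $\lambda$ reduces the bias. Once the factors $1-uD_t$ are often negative, however, the risk can grow exponentially in $n$. The tail of $D_t$ determines how far one can go.

**Theorem 2.2.** *Suppose the law of the data is in $\mathcal P_q$, $n\ge6$ and $0<\lambda\le\ell_n^{1/q}$. Then $\pi E|\hat\beta_\lambda-\beta|\le n$. If also $\pi\ge\ell_n^{1-1/q}$, then with $\sigma_e^2=E[e_t^2]$,*

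$$
E|\hat\beta_\lambda-\beta|\le\frac{3\sigma_e}{\sqrt n\,\pi}+\frac{8\sigma_e}{n\pi^2}+|\beta|e^{-n\lambda\pi/2}.
$$

The leading term is three times the conventional IV standard error. A mistaken moment bound affects this guarantee but not the bias formula.

### 2.3 Exogenous Controls

Now suppose we have $T$ iid observations that include controls $W_t\in\mathbb R^{k-1}$, with

$$
E[(Z_t,W_t')'(Y_t-X_t\beta-W_t'\alpha)]=0.
$$

Assume that $E[W_tW_t']$ is nonsingular and that $(Z_t,W_t')'(Y_t,X_t,W_t')$ is integrable. Partialling out the controls in the sample would destroy independence, so we proceed differently.

For a set $I$ of $k$ observations, let $[Z,W]_I$ be the $k\times k$ matrix with rows $(Z_t,W_t')$, $t\in I$. Define

$$
N_I=\frac{\det[Z,W]_I\,\det[Y,W]_I}{k!},\qquad D_I=\frac{\det[Z,W]_I\,\det[X,W]_I}{k!}. \tag{3}
$$

**Lemma 2.1.** *Let $\tilde Z_t$ be the residual from the population projection of $Z_t$ on $W_t$. Then $E[D_I]=\det(E[W_tW_t'])\,E[\tilde Z_tX_t]$ and $E[N_I]=\beta E[D_I]$.*

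Thus $\pi=E[D_I]$ has the sign of the first-stage coefficient. Divide the sample into $n=\lfloor T/k\rfloor$ disjoint blocks and apply (2) to the resulting pairs. Let $\hat\beta_{RB}$ be the average of this estimator over all permutations of the $T$ observations.

The bias of $\hat\beta_{RB}$ is exactly $-\beta(1-\lambda\pi)^n$, and Theorem 2.2 carries over by Jensen's inequality. Both statements remain true if one averages over any finite number of random permutations. Without controls, $\hat\beta_{RB}=\hat\beta_\lambda$.

### 2.4 Behavior under Weak and Strong Instruments

Consider a sequence of models indexed by $T$, with $\beta$ and $k$ fixed and with the law of $(N_I,D_I)$ in $\mathcal P_q$. Suppose that

$$
\mu_n=\sqrt n\,\pi\to\mu\in(0,\infty],\qquad \lambda\le\ell_n^{1/q},\qquad\sqrt n\,\lambda\to\infty. \tag{4}
$$

When $\mu<\infty$, we add the usual weak-instrument conditions. These are that $\sqrt T\xi$ has a normal limit with positive definite variance $\Sigma^*$, that $T\hat\Sigma\to_p\Sigma^*$ for a variance estimator $\hat\Sigma$, and that $T^{-1}[Z,W]'[Z,W]$ has a positive definite probability limit.

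**Theorem 2.3.** *Under these conditions, $\mu_n(\hat\beta_{RB}-\beta)$ is uniformly integrable. Moreover:*

*(a) If $\mu<\infty$, then $\hat\beta_{RB}-\hat\beta_U(\xi,\hat\Sigma)\to_p0$.*

*(b) If $\mu=\infty$, then $\mu_n(\hat\beta_{RB}-\hat\beta_{2SLS})\to_p0$.*

Part (a) answers the question left open by AA. An $o_p(1)$ change to their plug-in estimator gives it a mean, and that mean converges to $\beta$. With $\lambda=\ell_n^{1/q}$, it converges faster than every power of $T$. By uniform integrability, the mean absolute deviation converges to its value in the normal model. The limit retains the heavy tails of the AA estimator, which has no moments of order above one.

### 2.5 Multiple Instruments

With several instruments, (3) gives vectors $N_I$ and $D_I$ with one coordinate per instrument. Let $\pi=E[D_I]$, and suppose we know a vector $a$ with $a'\pi>0$. Split the blocks into three groups of size $n_1=\lfloor n/3\rfloor$, and denote group means by $\bar N^{(j)}$ and $\bar D^{(j)}$.

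From the first group, compute $\hat\beta^{(1)}$ by applying (2) to $(a'N_I,a'D_I)$. From the second, compute a symmetric weight matrix $\hat V$ with eigenvalues in a fixed compact subset of $(0,\infty)$, and set

$$
\hat h=\frac{\hat V\bar D^{(2)}}{\max\{\bar D^{(2)\prime}\hat V\bar D^{(2)},\,1/\log n\}}.
$$

Let $\hat\beta^*$ be the permutation average of $\hat\beta^{(1)}+\hat h'(\bar N^{(3)}-\hat\beta^{(1)}\bar D^{(3)})$. Splitting and then averaging follows the approach of AA's Section 3.

**Theorem 2.4.** *The bias of $\hat\beta^*$ is $-\beta(1-\lambda a'\pi)^{n_1}(1-\pi'E\hat h)$, where $\|\hat h\|=O(\sqrt{\log n})$ uniformly in the data.*

*Suppose further that the distribution is fixed, that $(N_I,D_I)$ has finite variance, and that $(a'N_I,a'D_I)$ has its law in $\mathcal P_q$. If $\lambda$ satisfies (4) with $n_1$ in place of $n$, and $\hat V\to_pV$, then $\hat\beta^*$ differs by $o_p(T^{-1/2})$ from the GMM estimator that puts weight $V$ on the partialled-out moments.*

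Choosing $V$ optimally gives efficiency under strong instruments.

## 3 Normal Errors with Unknown Variance

Consider the classical model with one fixed instrument, fixed controls and iid normal errors. In this section $\pi>0$ is the first-stage coefficient itself. We have $\xi\sim N((\pi\beta,\pi)',\Sigma)$. Let the residual degrees of freedom be $\nu+2$, with $\nu\ge1$. Then $(\nu+2)\hat\Sigma$ is Wishart with scale $\Sigma$ and is independent of $\xi$.

Conditional on any $\hat\Sigma$ with $\hat\sigma_2^2<\sigma_2^2$, the Mills ratio in $\hat\beta_U(\xi,\hat\Sigma)$ grows like $\exp(\xi_2^2/2\hat\sigma_2^2)$ as $\xi_2\to-\infty$ and is not integrable. The plug-in estimator therefore has no mean. The remedy is a Student version of the Mills ratio, which needs no tuning constant.

Let $F_\nu$ and $f_\nu$ be the Student cdf and density. Put $\hat s^2=(\nu+2)\hat\sigma_2^2/\nu$, $t=\xi_2/\hat s$ and $\hat\rho=\hat\sigma_{12}/\hat\sigma_2^2$, and define

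$$
\hat\tau_S=\frac{1-F_\nu(t)}{\hat s\,(1+t^2/\nu)f_\nu(t)},\qquad\hat\beta_S=\hat\rho+\hat\tau_S(\xi_1-\hat\rho\xi_2).
$$

The statistic $\hat\tau_S$ is of the type obtained by Laplace inversion in Voinov (1985), and we claim no novelty for its form. What we need is its exact bias.

**Theorem 3.1.** *Let $\mu=\pi/\sigma_2$, $\rho=\sigma_{12}/\sigma_2^2$ and $\varsigma^2=\sigma_1^2-\rho^2\sigma_2^2$. Then*

$$
E|\hat\beta_S-\beta|\le2|\beta-\rho|+\frac{\varsigma}{\sigma_2}\left(\frac1\mu+1+\sqrt{\nu+1}\right).
$$

*With $\chi_{\nu+1}$ the square root of a $\chi^2_{\nu+1}$ variable,*

$$
E[\hat\beta_S]-\beta=(\rho-\beta)\,e^{-\mu^2/2}E\left[e^{-\mu\chi_{\nu+1}}\right],\qquad |E[\hat\beta_S]-\beta|\le|\rho-\beta|\,e^{-\mu\sqrt\nu}.
$$

Here $\mu^2$ is the concentration parameter and $\rho-\beta$ is the weak-instrument bias of OLS. With $\mu^2=1$ and $\nu=100$, the bias relative to OLS is below $5\times10^{-5}$.

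## 4 Bounds on the Attainable Bias

Some control of risk is needed for the least bias to be a meaningful quantity. Polynomials in $\pi$ can approximate $1/\pi$ very well, while their unbiased estimators can have exponentially large risk. We impose only a weak restriction.

Fix $A\ge1$. Call a possibly randomized estimator $\tilde\beta$ *stable* on a model if

$$
|\pi|\,E|\tilde\beta-\beta|\le n^A
$$

at every law in the model. The conventional order of the left side is $n^{-1/2}$, so stability allows the risk to be inflated by any fixed power of $n$.

### 4.1 The Optimal Rate

Define the least relative bias over first stages of size at least $\delta$ by

$$
B_{n,q}(\delta)=\inf_{\tilde\beta\text{ stable on }\mathcal P_q}\ \sup_{P\in\mathcal P_q:\ \pi\ge\delta}\frac{|E_P[\tilde\beta]-\beta|}{1+|\beta|}.
$$

The estimators in the infimum may depend on $\delta$.

**Theorem 4.1.** *There are constants $C$ and $n_0$, depending only on $A$ and $q$, such that for $n\ge n_0$ and $\ell_n^{1-1/q}\le\delta\le\ell_n^{1/q}/50$,*

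$$
\exp\left(-Cn\delta\,\ell_n^{1/q}\right)\le B_{n,q}(\delta)\le\exp\left(-n\delta\,\ell_n^{1/q}\right).
$$

*The estimator $\hat\beta_\lambda$ with $\lambda=\ell_n^{1/q}$ satisfies the upper bound for all $\delta\in(0,1]$ simultaneously.*

The range of $\delta$ includes the weak-instrument order $n^{-1/2}$, as well as much weaker and much stronger first stages. Call a sequence *negligible* if it is $o(n^{-j})$ for every $j$.

**Corollary 4.1.** *For $\delta_n\in(0,1]$, the sequence $B_{n,q}(\delta_n)$ is negligible if and only if $\delta_n/\ell_n^{1-1/q}\to\infty$.*

### 4.2 The Value of the Sign Restriction

Define $B_n^\pm(\delta)$ in the same way as $B_{n,\infty}(\delta)$, but replace $\pi>0$ by $\pi\ne0$ in the model and take the supremum over $|\pi|\ge\delta$.

**Theorem 4.2.** *There are constants $C$ and $n_0$, depending only on $A$, such that for $n\ge n_0$ and $1/n\le\delta\le1/50$,*

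$$
n^{-C}\exp(-Cn\delta^2)\le B_n^\pm(\delta)\le\exp\left(-\lfloor n/2\rfloor\delta^2\right).
$$

Without the sign, negligible bias therefore requires $\delta_n\gg\ell_n^{1/2}$, even for bounded data. This excludes all weak-instrument sequences. With the sign, $\delta_n\gg\ell_n$ is enough. Corollary 4.1 shows how this gain shrinks as the tails become heavier, and that it disappears as $q$ falls to two.

### 4.3 Impossibility of Exact Unbiasedness and the Sharp Constant

The last result applies to any model containing a family of the following kind. Let $Q$ be a law for $D$ with mean zero, and let $s=s(D)\ge0$ satisfy

$$
E_Q[s]=1,\qquad b=E_Q[Ds]>0,\qquad E_Q[(1+|D|)e^{\eta_0s}]<\infty
$$

for some $\eta_0>0$. Let $Q_\eta$ have density proportional to $e^{\eta s}$ with respect to $Q$. For each $\gamma\in(0,1/2]$, fix a law for $N$ with mean $\gamma$. Assume that the model contains the product of this law with $Q_\eta$ for every $\eta\in(0,\eta_0]$.

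**Theorem 4.3.** *In any such model:*

*(a) There is no unbiased estimator of $\beta$, at any sample size.*

*(b) For each $\varepsilon\in(0,1)$ there is a $c>0$ with the following property. Let $\delta_n\to0$ and $\delta_n/\ell_n\to\infty$. For all large $n$ and every stable $\tilde\beta$, some law in the family has $\pi\in[c\delta_n,\delta_n]$, $\beta\in[1,1/c]$ and*

$$
|E[\tilde\beta]-\beta|\ge\beta\exp\{-(1+\varepsilon)n\pi/b\}.
$$

Part (b) must refer to a range of first stages, since the bias at a single law can always be made zero. Taking $\delta_n=n^{-1/2}$ gives a bound along weak-instrument sequences with bounded $\beta$. The bound is attained in both leading cases.

*Bounded data.* In $\mathcal P_\infty$, let $Q$ be uniform on $\{-1,1\}$ and let $s=1+D$. Then $b=1$. The estimator $\hat\beta_1$ is stable and has bias at most $|\beta|e^{-n\pi}$, so its exponent has the optimal constant.

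*Normal errors.* Take $Z_t=1$. Let $(N,D)$ be normal with $|E[N]|\le1$, $0<\pi\le1$ and a variance matrix with eigenvalues in $[1/2,2]$. For $\sigma^2\in(1/2,2)$, let $Q=N(0,\sigma^2)$ and $s=(D+\sigma)^2/(2\sigma^2)$. Then $b=\sigma$, and

$$
Q_\eta=N\left(\frac{\sigma\eta}{1-\eta},\frac{\sigma^2}{1-\eta}\right)
$$

is allowed by the model for small $\eta$. By Theorem 3.1 with $\nu=n-3$, the estimator $\hat\beta_S$ is stable for large $n$. Its bias is at most $|\rho-\beta|\exp\{-\sqrt{n(n-3)}\,\pi/\operatorname{sd}(D)\}$, so it too has the optimal constant.

## 5 Conclusion

Exact unbiasedness under a first-stage sign restriction does not survive estimation of the error variance. Bias smaller than every power of the sample size does survive, and under weak instruments it requires only slightly more than two moments. We have found the optimal rate for each number of moments, and the optimal constant for bounded data and for normal errors. The optimal constant for finite $q$ remains open, as does the extension to serially dependent data.

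## References

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. *Journal of Econometrics* 113, 231–263.

Andrews, I. and T. B. Armstrong (2017). Unbiased instrumental variables estimation under known first-stage sign. *Quantitative Economics* 8, 479–503.

Andrews, I. and A. Mikusheva (2026). AI in econometric theory: An example. arXiv:2610.35831.

Angrist, J. and M. Kolesár (2024). One instrument to rule them all: The bias and coverage of just-ID IV. *Journal of Econometrics* 240.

Booth, T. E. (2007). Unbiased Monte Carlo estimation of the reciprocal of an integral. *Nuclear Science and Engineering* 156, 403–407.

Chen, L. H. Y. and Q.-M. Shao (2004). Normal approximation under local dependence. *Annals of Probability* 32, 1985–2028.

Chen, X., S. Lee, Y. Liao, M. H. Seo, Y. Shin and M. Song (2023). SGMM: Stochastic approximation to generalized method of moments. arXiv:2308.13564.

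Doss, H. and J. Sethuraman (1989). The price of bias reduction when there is no unbiased estimate. *Annals of Statistics* 17, 440–442.

Fuller, W. A. (1977). Some properties of a modification of the limited information estimator. *Econometrica* 45, 939–953.

Hahn, J., J. Hausman and G. Kuersteiner (2004). Estimation with weak instruments: Accuracy of higher-order bias and MSE approximations. *Econometrics Journal* 7, 272–306.

Hirano, K. and J. R. Porter (2015). Location properties of point estimators in linear instrumental variables and related models. *Econometric Reviews* 34, 720–733.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 23, 169–192.

Kaji, T. (2021). Theory of weak identification in semiparametric models. *Econometrica* 89, 733–763.

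Liu, R. C. and L. D. Brown (1993). Nonexistence of informative unbiased estimators in singular problems. *Annals of Statistics* 21, 1–13.

Moka, S. B., D. P. Kroese and S. Juneja (2019). Unbiased estimation of the reciprocal mean for non-negative random variables. *Proceedings of the Winter Simulation Conference*.

Müller, U. K. and Y. Wang (2019). Nearly weighted risk minimal unbiased estimation. *Journal of Econometrics* 209, 18–34.

Nagar, A. L. (1959). The bias and moment matrix of the general k-class estimators of the parameters in simultaneous equations. *Econometrica* 27, 575–595.

Polyanskiy, Y., A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*.

Robbins, H. and S. Monro (1951). A stochastic approximation method. *Annals of Mathematical Statistics* 22, 400–407.

Staiger, D. and J. H. Stock (1997). Instrumental variables regression with weak instruments. *Econometrica* 65, 557–586.

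Voinov, V. G. (1985). Unbiased estimation of powers of the inverse of mean and related problems. *Sankhyā B* 47, 354–364.

Voinov, V. G. and M. S. Nikulin (1993). *Unbiased Estimators and Their Applications*, Vol. 1. Kluwer.

Waudby-Smith, I. and A. Ramdas (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B* 86, 1–27.

Withers, C. S. and S. Nadarajah (2013). Estimators for the inverse powers of a normal mean. *Journal of Statistical Planning and Inference* 143, 441–455.

# Appendix

## A Proofs for Section 2

**Proof of Theorem 2.1.** Write $\pi_t=E[D_t]$. By independence, the integrand $\sum_tN_t\prod_{s\ne t}(1-uD_s)$ has mean

$$
\beta\sum_t\pi_t\prod_{s\ne t}(1-u\pi_s)=-\beta\frac{d}{du}\prod_t(1-u\pi_t).
$$

Integrate over $[0,\lambda]$. ∎

**Proof of Theorem 2.2.** Let $f_t=1-uD_t$ and

$$
a(u)=E|f_t|=1-u\pi+2E(uD_t-1)_+ .
$$

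For finite $q$ we have $(x-1)_+\le|x|^q/4$, so $a(u)\le1-u\pi+u^q/2$. For $q=\infty$ we have $a(u)=1-u\pi$ on $[0,1]$. In either case $a(u)^{n-1}\le\sqrt n\,e^{-(n-1)u\pi}$ on $[0,\lambda]$. Hence

$$
\pi E|\hat\beta_\lambda|\le n\pi\int_0^\lambda a(u)^{n-1}du\le2\sqrt n.
$$

Since $\pi|\beta|\le1$ and $2\sqrt n+1\le n$, the first claim follows.

Because $-R'(u)=\sum_tD_t\prod_{s\ne t}f_s$, we have

$$
\hat\beta_\lambda-\beta=\int_0^\lambda H(u)\,du-\beta R(\lambda),\qquad H(u)=\sum_te_t\prod_{s\ne t}f_s. \tag{5}
$$

Let $e_t^\circ=e_t1\{|uD_t|\le1\}$ and $\tilde e_t=e_t-e_t^\circ f_t$. Then $|\tilde e_t|\le u|e_tD_t|$, so $E|\tilde e_t|\le u\sigma_e$. Also

$$
H(u)=R(u)\sum_te_t^\circ+\sum_t\tilde e_t\prod_{s\ne t}f_s.
$$

The second sum has absolute mean at most $nu\sigma_ea^{n-1}$.

For the first, reweight each observation by the density $|f_t|/a$. (If $a=0$, then $H(u)=0$.) Since $f_t\in[0,2]$ wherever $e_t^\circ\ne0$, the reweighted mean of $e_t^\circ$ is $-E[\tilde e_t]/a$, and its reweighted second moment is at most $2\sigma_e^2/a$. The observations remain independent, so

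$$
E|H(u)|\le\sqrt{2n}\,\sigma_ea^{n-1/2}+2nu\sigma_ea^{n-1}.
$$

If $\pi\ge\ell_n^{1-1/q}$, then $a(u)\le1-u\pi/2$ on $[0,\lambda]$. Therefore

$$
E|H(u)|\le\sigma_e(\sqrt{2n}+2nu)(1-u\pi/2)^{n-1},\qquad E|R(\lambda)|\le e^{-n\lambda\pi/2}. \tag{6}
$$

The integrals of $(1-u\pi/2)^{n-1}$ and $u(1-u\pi/2)^{n-1}$ over $[0,2/\pi]$ are $2/(n\pi)$ and $4/(n(n+1)\pi^2)$. Substituting in (5) gives the second claim. ∎

**Proof of Lemma 2.1.** Expand both determinants as sums over permutations. Independence across rows gives

$$
E[D_I]=\det E[(Z_t,W_t')'(X_t,W_t')],
$$

and the same identity holds for $N_I$ with $Y_t$ in place of $X_t$. Take Schur complements and use $E[\tilde Z_tY_t]=\beta E[\tilde Z_tX_t]$. ∎

**Proof of Theorem 2.3.** Let $\mathcal S$ be the $\sigma$-field generated by the unordered sample. Put

$$
V_n=\mu_n(\hat\beta_\lambda-\beta),\qquad h(I)=(N_I-\beta D_I,\ D_I-\pi)',\qquad G=n^{-1/2}\sum_{\text{blocks}}h(I),
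$$

and $\bar G=E[G\mid\mathcal S]$. Then $\mu_n(\hat\beta_{RB}-\beta)=E[V_n\mid\mathcal S]$. It suffices to argue along subsequences on which $\operatorname{Var}(G)\to\Omega$ and $\operatorname{Var}(\bar G)\to\bar\Omega$.

*Step 1: uniform integrability.* Substituting $u=v/(n\pi)$ in (5) gives

$$
V_n=\int_0^{n\pi\lambda}n^{-1/2}H\left(\frac v{n\pi}\right)dv-\mu_n\beta R(\lambda).
$$

Since $q>2$, the bounds (6) apply for large $n$. By (4), the last term tends to zero in $L^1$. The part of the integral over $v>L$ has $L^1$ norm at most a constant times $\int_L^\infty(1+v)e^{-v/4}dv$.

Since $E[f_t^2]\le1+u^2$ and $|E[e_tf_t]|\le u\sigma_e$, expanding the square gives

$$
n^{-1}E[H(u)^2]\le\sigma_e^2(1+nu^2)e^{nu^2},\qquad nu^2=v^2/\mu_n^2.
$$

The part over $v\le L$ is therefore bounded in $L^2$. Thus $V_n$ is uniformly integrable, and so is $E[V_n\mid\mathcal S]$.

*Step 2: a joint limit.* Let $G'$ be $G$ recomputed after an independent uniform permutation of the sample. We claim that

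$$
(\bar G,\ G-\bar G,\ G'-\bar G)\to_d(\Gamma,\zeta,\zeta'), \tag{7}
$$

where the limits are independent centered normal vectors with variances $\bar\Omega$, $\Omega-\bar\Omega$ and $\Omega-\bar\Omega$.

The kernel $h$ is symmetric. Following Hoeffding (1948), write $h(I)=\sum_{t\in I}h_1(t)+h_2(I)$, where $h_2$ has conditional mean zero given any one observation. The U-statistic with kernel $h_2$ has variance $O(T^{-2})$. So, up to terms that vanish in $L^2$, the three vectors in (7) are $n^{-1/2}\sum_th_1(t)$ and the sums $n^{-1/2}\sum h_2(I)$ over the two partitions.

The $h_1$ terms are uncorrelated with the $h_2$ terms. Two $h_2$ terms are uncorrelated unless their blocks share at least two observations. The expected number of such pairs of blocks, one from each partition, is $O(1)$. Conditional on the permutation, the cross-covariances therefore tend to zero in probability.

Conditional on the permutation, the summands also have a dependency graph of bounded degree. We use Theorem 2.7 of Chen and Shao (2004). Suppose $J$ centered variables have such a graph, have $p$th absolute moments at most $\theta^p$ for some $p\in(2,3]$, and have a sum of unit variance. Then the sum is within a constant times $J\theta^p$ of $N(0,1)$ in Kolmogorov distance, where the constant depends only on $p$ and the degree. Here $J\theta^p=O(n^{1-p/2})$ with $p=\min\{q,3\}$, for any linear combination with positive limiting variance. The Cramér–Wold device gives (7).

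*Step 3: relation to least squares.* Let $U_N$ and $U_D$ be the averages of (3) over all sets $I$, so that

$$
\bar G=\sqrt n\,(U_N-\beta U_D,\ U_D-\pi)'.
$$

By the Cauchy–Binet formula,

$$
(U_N,U_D)'=c_T\,\xi,\qquad c_T=\frac{\det([Z,W]'[Z,W])}{T(T-1)\cdots(T-k+1)}.
$$

If $\mu<\infty$, then $c_T$ has a positive probability limit. It follows that $\bar\Omega$ is positive definite, and that $nc_T^2\hat\Sigma$ is consistent for the limiting variance of $\sqrt n(U_N,U_D)'$.

Define

$$
\Psi(g,\Omega)=\int_0^\infty\left(g_1+\frac{v\Omega_{12}}{\mu}\right)\exp\left(-v-\frac{vg_2}{\mu}-\frac{v^2\Omega_{22}}{2\mu^2}\right)dv,
$$

which equals $g_1$ when $\mu=\infty$. The estimator (1) is unchanged when $(\xi,\Sigma)$ is replaced by $(c\xi,c^2\Sigma)$ with $c>0$. Also $\int_0^\infty(\xi_2+u\sigma_2^2)e^{-u\xi_2-u^2\sigma_2^2/2}du=1$. Hence, for $\mu<\infty$,

$$
\mu_n(\hat\beta_U(\xi,\hat\Sigma)-\beta)=\Psi(\bar G,\bar\Omega)+o_p(1).
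$$

For $\mu=\infty$,

$$
\mu_n(\hat\beta_{2SLS}-\beta)=\frac{\bar G_1}{1+\bar G_2/\mu_n}=\Psi(\bar G,\bar\Omega)+o_p(1).
$$

It remains to show that $E[V_n\mid\mathcal S]=\Psi(\bar G,\bar\Omega)+o_p(1)$.

*Step 4: expansion and averaging.* Index the blocks by $t$. Since $q>2$, we have $\max_t|D_t|=o_p(\sqrt n)$, and the law of large numbers applies to $D_t^2$ and $e_tD_t$. Uniformly over $v\le L$, with $u=v/(n\pi)$,

$$
\log R(u)=-v-\frac{vG_2}{\mu}-\frac{v^2\Omega_{22}}{2\mu^2}+o_p(1),
$$

$$
n^{-1/2}\sum_t\frac{e_t}{1-uD_t}=G_1+\frac{v\Omega_{12}}{\mu}+o_p(1).
$$

Now $H(u)=R(u)\sum_te_t/(1-uD_t)$. The tail bound in Step 1 and tightness of $G$ therefore give $V_n=\Psi(G,\Omega)+o_p(1)$.

We average using the two-permutation argument of Hoeffding (1952). For bounded continuous $\varphi$, put $\bar\varphi(g)=E[\varphi(g+\zeta)]$. Since $G$ and $G'$ are iid given $\mathcal S$, (7) implies

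$$
E\left[(E[\varphi(G)\mid\mathcal S]-\bar\varphi(\bar G))^2\right]=E\left[(\varphi(G)-\bar\varphi(\bar G))(\varphi(G')-\bar\varphi(\bar G))\right]\to0.
$$

Apply this to $\varphi_L$, the function $\Psi(\cdot,\Omega)$ clipped to $[-L,L]$. By uniform integrability of $V_n$,

$$
\lim_{L\to\infty}\limsup_nE\left|E[V_n\mid\mathcal S]-\bar\varphi_L(\bar G)\right|=0.
$$

Finally, the normal moment generating function gives

$$
E[\Psi(g+\zeta,\Omega)]=\Psi(g,\bar\Omega).
$$

The integrals converge absolutely because $\bar\Omega_{22}>0$ when $\mu<\infty$. Thus $\bar\varphi_L\to\Psi(\cdot,\bar\Omega)$ pointwise. These functions are continuous and $\bar G\to_d\Gamma$, so letting $n\to\infty$ and then $L\to\infty$ completes the proof. ∎

**Proof of Theorem 2.4.** Let $\bar e^{(3)}=\bar N^{(3)}-\beta\bar D^{(3)}$. Before averaging, the estimation error is

$$
(1-\hat h'\bar D^{(3)})(\hat\beta^{(1)}-\beta)+\hat h'\bar e^{(3)}.
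$$

Independence of the three groups and Theorem 2.1 give the bias. The bound on $\hat h$ follows from $x/\max\{x^2,1/\log n\}\le\sqrt{\log n}$.

For a fixed distribution, let $h_*=V\pi/(\pi'V\pi)$. Then $\hat h\to_ph_*$. Moreover, $\hat h$ is bounded on the event $\|\bar D^{(2)}-\pi\|\le\|\pi\|/2$, whose complement has probability $O(1/n)$. So $E\|\hat h-h_*\|\to0$.

Theorem 2.2 gives $E|\hat\beta^{(1)}-\beta|=O(n^{-1/2})$. By independence, the error equals $h_*'\bar e^{(3)}$ plus a term with $L^1$ norm $o(n^{-1/2})$. Conditioning on $\mathcal S$ yields

$$
\hat\beta^*-\beta=h_*'(U_N-\beta U_D)+o_p(n^{-1/2}).
$$

By Cauchy–Binet, the GMM estimator is $U_D'VU_N/(U_D'VU_D)$, which has the same expansion. ∎

## B Proof of Theorem 3.1

Rescale $\xi$ so that $\sigma_2=1$ and $\pi=\mu$. Write $x=\xi_2$, $S=(\nu+2)\hat\sigma_2^2\sim\chi^2_{\nu+2}$ and $w=(x^2+S)^{1/2}$. The substitution $y/w=t'/\sqrt{\nu+t'^2}$ in the Student integral $\int_t^\infty f_\nu(t')dt'$ gives

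$$
\hat\tau_S=S^{-\nu/2}G(x),\qquad G(x)=\nu\int_x^w(w^2-y^2)^{\nu/2-1}dy.
$$

The joint density of $(x,w^2)$ is $c\,e^{-\mu^2/2}e^{\mu x-w^2/2}S^{\nu/2}$ on $|x|<w$, where $c$ depends only on $\nu$. Integrating by parts in $x$ at fixed $w$,

$$
\mu E[\hat\tau_S]=E[\nu/S]-e^{-\mu^2/2}\int_0^\infty e^{-\mu w}\,c\,e^{-w^2/2}G(-w)\,d(w^2).
$$

We have $E[\nu/S]=1$. The function $c\,e^{-w^2/2}G(-w)$ is proportional to $w^{\nu-1}e^{-w^2/2}$, and its integral is the value of $E[\nu/S]$ at $\mu=0$. It is therefore the $\chi^2_{\nu+1}$ density, and

$$
1-\mu E[\hat\tau_S]=e^{-\mu^2/2}E\left[e^{-\mu\chi_{\nu+1}}\right]. \tag{8}
$$

Write $\xi_1-\rho x=(\beta-\rho)\mu+\varsigma\zeta_1$ and $\hat\rho=\rho+\varsigma\zeta_2/\sqrt S$. By standard Wishart theory, $\zeta_1$ and $\zeta_2$ are standard normal and independent of $(x,S)$. Then

$$
\hat\beta_S-\beta=(\beta-\rho)(\mu\hat\tau_S-1)+\varsigma\hat\tau_S\zeta_1+\varsigma\zeta_2S^{-1/2}(1-x\hat\tau_S). \tag{9}
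$$

For $x\ge0$ we have $xG(x)\le\nu\int_x^wy(w^2-y^2)^{\nu/2-1}dy=S^{\nu/2}$, so $0\le x\hat\tau_S\le1$.

For $x<0$, use $e^{\mu x}G(x)\le G(-w)$ and $\int_{-w}^0|x|(w^2-x^2)^{-1/2}dx=w$. These give

$$
E\left[S^{-1/2}|x|\hat\tau_S1\{x<0\}\right]\le E[\chi_{\nu+1}]\le\sqrt{\nu+1}.
$$

Together with $E[S^{-1/2}]\le1$ and $\mu E[\hat\tau_S]\le1$, this proves the risk bound. In particular, the last two terms of (9) are integrable and have mean zero, so (8) gives the bias formula.

Finally, $\chi_{\nu+1}$ is a 1-Lipschitz function of a standard normal vector. Gaussian concentration gives $E[e^{-\mu\chi_{\nu+1}}]\le\exp(\mu^2/2-\mu E[\chi_{\nu+1}])$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\chi_{\nu+1})\le1$, so $E[\chi_{\nu+1}]\ge\sqrt\nu$. ∎

## C Proofs for Section 4

### C.1 Auxiliary Lemmas

The first lemma carries a bias bound from moderate first stages to smaller ones. The second limits how quickly the bias can decay near a point of nonidentification.

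Let $\omega$ be harmonic on the slit rectangle $((0,3)\times(-1,1))\setminus[1,2]$, with boundary values one on the slit and zero on the outer boundary. Each boundary component is a nondegenerate continuum, so $\omega$ exists and is continuous up to the boundary. It is positive in the interior, and Hopf's lemma at the origin gives

$$
c_0=\inf_{0<x\le1}\omega(x)/x>0.
$$

**Lemma C.1.** *Let $r$ be entire, $\delta>0$ and $m,\kappa,\Lambda\ge0$. Suppose $\log|r(x+iy)|\le m+\kappa y^2$ on $[0,3\delta]\times[-\delta,\delta]$, and $\log|r|\le-\Lambda$ on $[\delta,2\delta]$. Then, on the rectangle,*

$$
\log|r(x+iy)|\le m+\kappa(y^2+3\delta x)-\Lambda\,\omega((x+iy)/\delta).
$$

*In particular, $\log|r(x)|\le m-(c_0\Lambda/\delta-3\kappa\delta)x$ for $0\le x\le\delta$.*

**Proof.** The function $\log|r|-m-\kappa(y^2-x^2+3\delta x)$ is subharmonic. It is at most zero on the rectangle and at most $-\Lambda$ on the slit. Apply the maximum principle. ∎

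**Lemma C.2.** *Let $g$ be holomorphic near the closed disc $|\eta|\le\varrho$, with $g(0)=1$. Let $L>0$ and $0<\varepsilon\le1$. Suppose $\log|g(x+iy)|\le m+Lx_+$ on the disc, and $\log|g(x)|\le m-\varepsilon Lx$ on $[0,\varrho]$. Then $m\ge\varepsilon^2L\varrho/51$.*

**Proof.** Write $\varpi=3.14\ldots$ to avoid confusion with the first stage. Consider either quarter disc with $x\ge0$. The subharmonic function $\log|g|-m+\varepsilon Lx$ is at most zero on its two radii and at most $2L\varrho$ on its arc.

With $w=\eta^2/\varrho^2$, the harmonic measure of the arc at $\eta$ is

$$
\frac2\varpi\left|\arg\frac{1+w}{1-w}\right|\le\frac4\varpi\arctan|w|\le\frac{4|w|}{\varpi}.
$$

Hence $\log|g(\eta)|\le m-\varepsilon Lx+8L|\eta|^2/(\varpi\varrho)$ for $x\ge0$. For $x\le0$ we have $\log|g|\le m$. The sub-mean inequality on the circle of radius $t$ gives

$$
0\le m-\frac{\varepsilon Lt}{\varpi}+\frac{4Lt^2}{\varpi\varrho}.
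$$

Take $t=\varepsilon\varrho/8$ and use $16\varpi<51$. ∎

All three lower bounds use the same reduction. Let $N$ be independent of $D$, with a fixed law of mean $\gamma\in(0,1/2]$. Given $\tilde\beta$, put

$$
\tilde\tau=E[\tilde\beta\mid D_1,\dots,D_n]/\gamma.
$$

This statistic does not depend on the law of $D$. Since $\beta=\gamma/\pi$,

$$
r:=1-\pi E[\tilde\tau]=\frac{\beta-E[\tilde\beta]}{\beta}. \tag{10}
$$

If $\tilde\beta$ is stable and $\gamma\ge1/n$, then also

$$
E|\tilde\tau|\le2n^{A+1}/|\pi|. \tag{11}
$$

In what follows, $m=(A+3)\log n$.

### C.2 Proofs of the Bounds

**Proof of Theorem 4.1.** The upper bound follows from Theorems 2.1 and 2.2, since $0<\lambda\pi\le1$.

For the lower bound, put

$$
K=13(A+3),\qquad\theta_0=K\ell_n,\qquad b=(6\theta_0)^{-1/q},\qquad\pi_*=\theta_0b,\qquad\bar\delta=\max\{\delta,2\pi_*\}.
$$

For large $n$ we have $3\theta_0\le1/4$, $b\ge1$ and $1/n\le\bar\delta\le\min\{1/50,2K\delta\}$.

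Fix a stable estimator, and let $B$ be its largest relative bias over $\pi\ge\delta$. Take $N$ constant and equal to $\gamma=\bar\delta$. For $\theta\in[0,3\theta_0]$ and $\pi\in[0,3\bar\delta]$, consider the law

$$
P(D=b)=\theta,\qquad P(D=\pm\tfrac12)=\tfrac{1-\theta}{2}\pm(\pi-\theta b). \tag{12}
$$

It has mean $\pi$, and the last two probabilities are at least $1/4$. It lies in $\mathcal P_q$ when $\pi>0$, because $\theta b^q\le1/2$ for finite $q$ and $b=1$ for $q=\infty$.

*Step 1: vary $\pi$ at fixed $\theta$.* For $\pi\ge1/n$, (11) gives $E|\tilde\tau|\le2n^{A+2}$. For $0\le\pi<1/n$, the sample likelihood ratio against $\pi=1/n$ is at most $(1+4/n)^n\le e^4$. So, for large $n$,

$$
1+E|\tilde\tau|\le e^m\quad\text{throughout the family (12)}. \tag{13}
$$

The function $r$ in (10) is a polynomial in $\pi$. At $\pi=x+iy$, each of the last two probabilities $p$ becomes $p\pm iy$, and $|p\pm iy|\le pe^{8y^2}$ for $p\ge1/4$. Consequently,

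$$
\log|r(x+iy)|\le m+8ny^2\quad\text{on }[0,3\bar\delta]\times[-\bar\delta,\bar\delta].
$$

On $[\bar\delta,2\bar\delta]$ we have $\beta\in[1/2,1]$, and so $|r|\le3B$.

Suppose for contradiction that $3B\le e^{-\Lambda}$, where

$$
\Lambda=(24n\bar\delta^2+16n\bar\delta/b)/c_0.
$$

Lemma C.1 with $\kappa=8n$ then gives, for every $\theta\in[0,3\theta_0]$,

$$
\log|r|\le m-16n\pi/b,\qquad0\le\pi\le\bar\delta. \tag{14}
$$

*Step 2: vary the mass at $b$.* Let $Q$ be the law (12) with $\theta=\theta_0$ and $\pi=0$. Reweight it by $e^{\eta1\{D=b\}}/z(\eta)$, where $z(\eta)=1-\theta_0+\theta_0e^\eta$. For $\eta\in[0,1]$, the result belongs to the family (12), and its mean satisfies

$$
\pi(\eta)=\frac{\pi_*(e^\eta-1)}{z(\eta)}\in[\pi_*\eta/2,\ \bar\delta].
$$

Let $J$ count the observations equal to $b$, and define the entire function

$$
g(\eta)=z(\eta)^{n+1}-\pi_*(e^\eta-1)E_Q[\tilde\tau e^{\eta J}].
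$$

Then $g(0)=1$, and $g=z^{n+1}r$ along the path.

For $\eta=x+iy$ in the unit disc, we have $|z(\eta)|\le z(x_+)\le e^{2\theta_0x_+}$. We also have $|e^{\eta J}|\le e^{x_+J}$ and $\pi_*|e^\eta-1|\le1$. By (13),

$$
\log|g(\eta)|\le m+Lx_+,\qquad L=4n\theta_0=52m.
$$

On $[0,1]$ we have $16n\pi(\eta)/b\ge8n\theta_0\eta=2L\eta$, so (14) gives $\log|g(\eta)|\le m-L\eta$. Lemma C.2 with $\varepsilon=\varrho=1$ yields $m\ge L/51$, a contradiction.

Thus $B>e^{-\Lambda}/3$. We have $\bar\delta\le2K\delta$, $\delta\le\ell_n^{1/q}$ and $1/b\le6K\ell_n^{1/q}$, so $\Lambda$ is at most a constant times $n\delta\ell_n^{1/q}$. The factor three is absorbed because $n\delta\ell_n^{1/q}\ge\log n$. ∎

**Proof of Corollary 4.1.** The upper bound in Theorem 4.1 equals $n^{-\delta/\ell_n^{1-1/q}}$, which proves sufficiency. Conversely, suppose $\delta_n\le K'\ell_n^{1-1/q}$ along a subsequence, with $K'\ge1$. Since $B_{n,q}$ is nonincreasing in $\delta$, we have

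$$
B_{n,q}(\delta_n)\ge B_{n,q}(K'\ell_n^{1-1/q})\ge n^{-CK'}
$$

for all large $n$ in that subsequence. ∎

**Proof of Theorem 4.2.** For the upper bound, apply (2) with $\lambda=1$ to the $\lfloor n/2\rfloor$ pairs $(N_{2j-1}D_{2j},\,D_{2j-1}D_{2j})$. Their mean is $(\beta\pi^2,\pi^2)$, so the bias is $-\beta(1-\pi^2)^{\lfloor n/2\rfloor}$. All factors in (2) are nonnegative with mean at most one. The estimator therefore has absolute mean at most $n/2$ and is stable.

For the lower bound, take $\gamma=\delta$ and the family (12) with $\theta=0$ and $|\pi|\le3\delta$. Let $B$ be the largest relative bias of a stable estimator over $|\pi|\ge\delta$, and suppose $3B\le e^{-\Lambda}$ with $\Lambda\ge0$. The bounds of Step 1 above now hold on both sides of zero. So Lemma C.1 applies to both $r(\pi)$ and $r(-\pi)$, with $\kappa=8n$.

Average the two resulting bounds over the circle $|\pi|=\delta/2$ and use $r(0)=1$. This gives

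$$
0\le m+16n\delta^2-c_1\Lambda,
$$

where $c_1>0$ is the mean of $\omega$ over the right half of the circle of radius $1/2$. Hence $3B\ge\exp\{-(m+16n\delta^2)/c_1\}$. ∎

**Proof of Theorem 4.3.** Let $z(\eta)=E_Q[e^{\eta s}]$ and $\pi(\eta)=E_Q[De^{\eta s}]/z(\eta)$. These functions are holomorphic near zero, with

$$
\log z(\eta)=\eta+O(\eta^2),\qquad\pi(\eta)=b\eta+O(\eta^2).
$$

Put $J=\sum_ts(D_t)\ge0$ and

$$
g(\eta)=z(\eta)^n-\pi(\eta)E_Q[\tilde\tau e^{\eta J}].
$$

If $\tilde\beta$ is integrable at $\eta_0$, then $E_Q[\tilde\tau e^{\eta J}]$ is holomorphic on $\operatorname{Re}\eta<\eta_0$, because $J\ge0$. Thus $g$ is holomorphic near zero and $g(0)=1$. For small real $\eta>0$, we have $g=z^nr$.

(a) An unbiased estimator would make $g$ vanish for all small $\eta>0$. This contradicts $g(0)=1$.

(b) Take $\gamma=\delta_n$ and $\varrho=\delta_n/(2b)$. For $\eta=x+iy$ with $|\eta|\le\varrho$, put $x'=\max\{x,1/n\}$. For large $n$, we have $z(x')\le e^{2x'}$ and $\pi(x')\ge b/(2n)$. By (11),

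$$
|E_Q[\tilde\tau e^{\eta J}]|\le z(x')^nE_{Q_{x'}}|\tilde\tau|\le(4e^2/b)\,n^{A+2}e^{2nx_+}.
$$

Hence $\log|g(\eta)|\le m+Lx_+$ on the disc for large $n$, where $L=2n$.

Let $\varepsilon'=\varepsilon/4$ and $c'=\varepsilon'^2/204$. Suppose that

$$
|r|<\exp\{-(1+\varepsilon)n\pi(\eta)/b\}\quad\text{for all }\eta\in[c'\varrho,\varrho]. \tag{15}
$$

Since $\varrho\to0$, the expansions of $\log z$ and $\pi$ give $\log|g(\eta)|\le-\varepsilon'L\eta$ on this interval for large $n$. On $[0,c'\varrho]$, the growth bound gives $\log|g(\eta)|\le m+2Lc'\varrho-\varepsilon'L\eta$.

Apply Lemma C.2 with $m+2Lc'\varrho$ in place of $m$. It yields

$$
m\ge\varepsilon'^2L\varrho/102,
$$

which fails for large $n$ because $n\delta_n/\log n\to\infty$.

So (15) fails at some $\eta\in[c'\varrho,\varrho]$. For large $n$, this point has $\pi\in[c'\delta_n/4,\delta_n]$ and $\beta=\delta_n/\pi\in[1,4/c']$. By (10), the claim holds with $c=c'/4$. ∎
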